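# Eigenspace Alignment in Linear BYOL and SimSiam from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-contrastive self-supervised learning, the eigenspaces of the predictor come to match those of its input correlation matrix. Tian, Chen and Ganguli (2021) proved this for a reduced linear model with a symmetrized predictor and a target proportional to the online network, under a positivity condition along the entire trajectory. Does the original dynamics align as well? We prove that it does. In their isotropic data model, for every positive weight decay, every moving-average rate and every initialization, the unconstrained predictor becomes symmetric and approaches a multiple of the square root of the feature correlation matrix. For whitened data the result extends to arbitrary augmentations, both for SimSiam and for BYOL above an explicit moving-average rate. Convergence is exponential except at finitely many values of the weight decay, and we classify the limits. The proof shows that the moving average acts as inertia in a log-determinant potential. Whitening cannot be dropped: arbitrarily small data anisotropy can destroy alignment on an open set of initializations.

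## 1 Introduction

Self-supervised learning (SSL) builds representations by comparing augmented views of unlabeled data. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) use only views of the same input. An online network and a predictor are fitted to a target network that receives no gradient. The target is a copy of the online network in SimSiam, and an exponential moving average (EMA) of it in BYOL.

Tian, Chen and Ganguli (2021), henceforth TCG, explained these methods through a linear model. Their central result, Theorem 3, says that the predictor asymptotically commutes with the feature correlation matrix. It justifies their mode-by-mode analysis and motivates their DirectPred algorithm. It has four hypotheses: **(1)** the target stays proportional to the online network, **(2)** data and augmentations are isotropic, **(3)** the predictor is forced to stay symmetric, and **(4)** a matrix $K(t)$, built from the unknown solution, stays uniformly positive definite. Hypotheses (1) and (3) change the equations, and (4) fails along ordinary trajectories. Is alignment a property of the algorithms themselves?

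Later work has mostly approached this question from other sides. Wang et al. (2021) and Halvagal et al. (2023) use predictors that are aligned by construction. Bao (2023) retains a symmetric predictor, and Littwin et al. (2024) use structured initializations. Ponce et al. (2025) treat the original equations with general data, describing full-rank equilibria and studying local stability. De Melo Costa et al. (2026) keep the exact EMA and linearize around collapse. The closest global result is that of Arbel et al. (2026), who prove convergence and classify stable equilibria for nonparametric encoders. They hold the predictor at its ridge-regression optimum and leave EMA open. To our knowledge, no earlier theorem gives global alignment with a trained, unconstrained predictor and an exact EMA.

In this paper we prove such a theorem, and account for each of the four hypotheses.

**Positivity of $K(t)$.** This condition is unnecessary. The reduced dynamics of TCG always aligns, even without weight decay (Theorem 1).

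**EMA and predictor symmetry.** With weight decay, the reduction is unnecessary too. In the data model of TCG, the original equations align from every initialization and at every EMA rate (Theorem 2, our main result).

**Augmentations.** For whitened data, Theorem 2 allows any augmentation covariance, subject in BYOL to an explicit lower bound on the EMA rate. Almost every trajectory selects the directions that augmentation perturbs least (Theorem 3).

**Data.** Isotropy of the data cannot be replaced by approximate isotropy (Theorem 4).

All proofs are in the Supplementary Material (SM).

## 2 Two-layer linear model

Let $x_1,x_2\in\mathbb R^{n_1}$ be two independent augmentations of the same data point. The online and target networks are $W,W_a\in\mathbb R^{n_2\times n_1}$, the predictor is $W_p\in\mathbb R^{n_2\times n_2}$, and the loss is $\frac12\mathbb E\|W_pWx_1-\mathrm{StopGrad}(W_ax_2)\|^2$. Put
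$$X=\mathbb E[x_2x_1^\top],\qquad S=\mathbb E[x_1x_1^\top]=X+X'.$$
Here $X$ is the correlation matrix of the augmentation-averaged data and $X'$ is the mean augmentation covariance. Both are positive semidefinite. The learning dynamics (TCG, Lemma 1) is
$$\dot W_p=\alpha_pRW^\top-\eta W_p,\qquad \dot W=W_p^\top R-\eta W,\qquad \dot W_a=\beta(W-W_a),\tag{1}$$
where $R=W_aX-W_pWS$. The parameters are the relative predictor learning rate $\alpha_p>0$, the weight decay $\eta$ and the EMA rate $\beta>0$. We write $\beta=\infty$ for SimSiam, where $W_a=W$ replaces the last equation.

The features have cross-view correlation $F=WXW^\top$ and single-view correlation $F_1=WSW^\top$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the operator norm. Also, $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$.

We will use the balancing law of TCG (Theorem 1; see also Arora et al., 2018):
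$$C(t):=\alpha_pWW^\top-W_p^\top W_p=e^{-2\eta t}C(0).\tag{2}$$

To study alignment, TCG take $X=I$, $X'=\sigma^2I$ and $W_a=\tau(t)W$, and symmetrize the predictor update. With $s=1+\sigma^2$, this gives
$$\begin{aligned}\dot W_p&=-\tfrac{\alpha_ps}{2}\{W_p,F\}+\alpha_p\tau F-\eta W_p,\\ \dot F&=-s\{W_p^2,F\}+\tau\{W_p,F\}-2\eta F.\end{aligned}\tag{3}$$
They prove $[F,W_p]\to0$ provided that
$$K(t)=s\left(\tfrac{\alpha_p}{2}F+W_p^2\right)-\tau W_p+\tfrac32\eta I$$
is uniformly positive definite for $t\ge0$. This is restrictive. For $\tau=1$, an aligned and balanced mode with predictor eigenvalue $p$ gives $K$ the eigenvalue $\frac32sp^2-p+\frac32\eta$. If $\eta s<1/9$, the condition fails whenever such a mode grows through $p=1/(3s)$. Our first result removes it.

**Theorem 1 (The reduced dynamics always aligns).** *Let $\eta\ge0$, let $\tau$ be bounded and continuous, and let $W_p(0),F(0)$ be symmetric. The solution of (3) exists for all $t\ge0$, and $\rho=\sup_t\|W_p(t)\|_2$ is finite. With $\Delta=\alpha_pF-W_p^2$,*
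$$\|[F(t),W_p(t)]\|\le\frac{2\rho}{\alpha_p}e^{-2\eta t}\|\Delta(0)\|,\qquad \int_0^\infty\|[F,W_p]\|^2\,dt\le\frac{\|\Delta(0)\|^2}{s\alpha_p^2}.$$
*Moreover, $[F,W_p]\to0$ even when $\eta=0$.*

Thus negative eigenvalues of $K$ can cause only transient misalignment. The proof tracks $\|\Delta\|$, which is monotone. Lipshutz & Lipshutz (2026) use an analogous quantity for a Hebbian network. We now turn to the original system (1), which needs a different argument.

## 3 How the original dynamics produces alignment

Throughout this section $\eta>0$, and the dimensions $n_1,n_2$ are arbitrary.

**Assumption 1 (Whitened data).** *$X=I$. The augmentation covariance $X'\succeq0$ is arbitrary.*

Whenever $X$ is invertible, this can be arranged by preprocessing both views with $X^{-1/2}$. In general no linear preprocessing makes $X$ and $X'$ isotropic together.

Let $1\le\lambda_1\le\dots\le\lambda_{n_1}$ be the eigenvalues of $S$. Directions with $\lambda_j>1/(4\eta)$ are always erased by weight decay (see SM), so only the others matter. Let $\bar\lambda$ be the largest eigenvalue not exceeding $1/(4\eta)$, and put $\kappa=\bar\lambda/\lambda_1$. If there is no such eigenvalue, put $\kappa=1$.

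**Assumption 2 (EMA rate under anisotropic augmentation).**
$$\beta\lambda_1\ \ge\ \min\left\{1,\ \frac{(\kappa-1)^2}{8(\kappa+1)}\right\}.$$

This condition involves neither the initialization nor the trajectory. It holds in each of the following cases.

| Augmentation covariance | EMA rates covered |
|---|---|
| $X'=\sigma^2I$, the model of TCG | every $\beta\in(0,\infty]$ |
| $X'=\sigma^2\Pi$, with $\Pi$ an orthogonal projection and $4\eta(1+\sigma^2)>1$ | every $\beta\in(0,\infty]$ |
| any $X'$ with $\kappa\le3$ | every $\beta\ge1/8$ |
| any $X'$ | every $\beta\ge1$, including SimSiam |

The second row is the nuisance-subspace model of Wang et al. (2021).

### 3.1 Global alignment of the predictor with the feature correlation matrices

**Theorem 2 (Eigenspace alignment from every initialization).** *Under Assumption 1, the set $\mathcal E$ of fixed points of (1) consists exactly of*
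$$W_p=\sum_{i=1}^rp_iu_iu_i^\top,\qquad W=W_a=\alpha_p^{-1/2}\sum_{i=1}^rp_iu_iv_i^\top,\tag{4}$$
*where $r\ge0$, the families $(u_i)$ and $(v_i)$ are orthonormal, and*
$$Sv_i=s_iv_i,\qquad s_ip_i^2-p_i+\eta=0.\tag{5}$$
*If Assumption 2 also holds, every solution of (1) is bounded for $t\ge 0$ and approaches $\mathcal E$. In particular,*
$$[F,W_p],\quad [F_1,W_p],\quad W_p-W_p^\top,\quad W_a-W,\quad W_p-(\alpha_pF)^{1/2}\tag{6}$$
*all tend to zero. If in addition $1/(4\eta)$ is not an eigenvalue of $S$, every solution converges exponentially to a single fixed point, and the quantities in (6) decay exponentially.*

So predictor symmetry and proportionality of the target both emerge in the limit. The last term in (6) shows that gradient training arrives at the square-root rule of DirectPred.

**A hidden potential.** The proof rests on four identities. Multiplying $W$ and $W_a$ by $\sqrt{\alpha_p}$ reduces (1) to $\alpha_p=1$. In this normalization we write $P=W_p$ and $A=W_a$. Suppose that $WW^\top=P^\top P$ and $P$ is invertible, and define
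$$O=P^{-\top}W,\qquad Y=R-\eta O,\qquad D=W-A,$$
$$U=\tfrac12\operatorname{tr}(WSW^\top)-\operatorname{tr}P+\eta\log|\det P|.$$

**Lemma 1 (EMA acts as inertia).** *Under Assumption 1, $OO^\top=I$ and*
$$\dot P=YW^\top,\qquad \dot W=P^\top Y,\qquad \dot U=-\|Y\|^2-\langle Y,D\rangle,\tag{7}$$
$$\dot Y=\beta D-(YW^\top W+PP^\top Y)S-\eta(Y-OY^\top O).\tag{8}$$

The matrix $Y$ is a velocity shared by both layers. In SimSiam $D=0$, so $U$ decreases. In BYOL the lag contributes the term $\langle Y,D\rangle$, which has no sign. By (8), this term cancels exactly when we add a kinetic energy with mass $1/\beta$. For $S=sI$ we obtain, at every $\beta>0$,
$$\frac{d}{dt}\left(U+\frac{\|Y\|^2}{2\beta}\right)\le-\|Y\|^2-\frac{s}{\beta}\left(\|\dot P\|^2+\|\dot W\|^2\right).$$
Energies of this kind are classical for damped inertial systems (Alvarez et al., 2002). Our contribution is to find the potential and the velocity that put BYOL in this form.

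**Imbalance and collapse.** A general trajectory is not balanced, and $U\to-\infty$ when a mode collapses. We therefore work on the limit set of the trajectory. There the balance is exact, each solution has constant rank, and an exponential of the energy extends continuously to states of lower rank. A Lyapunov principle for limit sets (Benaïm, 1999) then applies. Lipshutz & Lipshutz (2026) follow a related plan of first reaching an invariant manifold and then descending a potential.

### 3.2 Analysis of the limits

The roots of (5) are
$$p_\pm(s)=\frac{1\pm\sqrt{1-4\eta s}}{2s}.$$
These are the nonzero fixed points that TCG found for one decoupled mode. They also describe the coupled system.

**Theorem 3 (Training selects the least augmented directions).** *Suppose Assumptions 1 and 2 hold and $1/(4\eta)$ is not an eigenvalue of $S$. For Lebesgue-almost every initialization, the limit has the form (4) with*
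$$s_i=\lambda_i,\qquad p_i=p_+(\lambda_i)\qquad(1\le i\le r),$$
*for some $0\le r\le\min\{n_2,\#\{j:4\eta\lambda_j<1\}\}$. Each such $r$ occurs on a nonempty open set of initializations.*

The initialization decides how many features survive. Given that number, the augmentations decide which ones, up to ties. Wang et al. (2021) found the same weight decay threshold for a directly set predictor, and Arbel et al. (2026) found an analogous list of stable states for an optimal one.

### 3.3 The effect of minibatch noise

Let $\theta$ collect the weights. Consider the iteration $\theta_{k+1}=\theta_k+\gamma_k\hat f_k(\theta_k)$, where $\hat f_k$ is the right side of (1) with $X$ and $S$ replaced by averages of $x_2x_1^\top$ and $x_1x_1^\top$ over a fresh minibatch.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, the views are bounded, and the deterministic steps $\gamma_k>0$ satisfy $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. For any batch size, the quantities in (6) tend to zero almost surely on the event that the iterates are bounded.*

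## 4 When alignment fails

Assumption 1 cannot be omitted from Theorem 2.

**Theorem 4 (Anisotropic data can prevent alignment).** *Let $n_1=n_2$, $\eta>0$ and $\beta\in(0,\infty]$.*

*(a) If $XX'\ne X'X$, then at every fixed point with $W$ invertible, $W_p$ is not symmetric and commutes with neither $F$ nor $F_1$.*

*(b) Fix $X'\succeq0$ with $4\eta\|I+X'\|_2<1$. For every symmetric $X$ close enough to $I$, a nonempty open set of initializations converges to fixed points with $W$ invertible.*

If $X'$ is not a multiple of the identity, there are symmetric $X$ arbitrarily close to $I$ that do not commute with it. For these, an initialization with an everywhere positive density fails to align with positive probability.

**No weight decay.** The condition $\eta>0$ is needed as well. Take $\eta=0$, $n_1=1$, $n_2=2$, $X=1$ and $S=s$. Then $W=W_a=e_1$ and $W_p=s^{-1}e_1e_1^\top+e_1e_2^\top$ form a fixed point with $[F,W_p]=e_1e_2^\top\neq0$.

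## 5 Discussion

**Summary.** In the data model of TCG, positive weight decay is enough for alignment. No restriction on the predictor, the target, the EMA rate or the initialization is needed. The same potential handles anisotropic augmentations of whitened data.

**Open questions.** We do not know whether Assumption 2 is necessary. When it fails, all fixed points are still aligned and have the same linear stability type, but we have not excluded other recurrent behavior. The constants in the exponential convergence of Theorem 2 depend on the trajectory. Nonlinear predictors and normalized losses are outside our analysis.

# Supplementary Material

## A Section 2

**Proof of Theorem 1.** Write $P=W_p$. In $\dot\Delta=\alpha_p\dot F-\{P,\dot P\}$ the terms containing $\tau$ cancel. Since $\{P,\{P,F\}\}=P^2F+2PFP+FP^2$ and $[P,\Delta]=\alpha_p[P,F]$,
$$\dot\Delta=-\frac{\alpha_ps}{2}(P^2F-2PFP+FP^2)-2\eta\Delta=-\frac s2[P,[P,\Delta]]-2\eta\Delta.$$
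The matrix $P$ stays symmetric, so the map $[P,\cdot]$ is self-adjoint. Hence
$$\frac d{dt}\|\Delta\|^2=-s\alpha_p^2\|[P,F]\|^2-4\eta\|\Delta\|^2,\tag{9}$$
and $\|\Delta(t)\|\le e^{-2\eta t}\|\Delta(0)\|$.

Substituting $\alpha_pF=P^2+\Delta$ into (3) gives
$$\tfrac12\tfrac d{dt}\|P\|^2=-s\operatorname{tr}P^4-s\operatorname{tr}(P^2\Delta)+\tau\operatorname{tr}P^3+\tau\operatorname{tr}(P\Delta)-\eta\|P\|^2.$$
Here $\operatorname{tr}P^4\ge\|P\|^4/n_2$, while $\tau$ and $\Delta$ are bounded. The right side is therefore negative for large $\|P\|$. So $P$ and $F$ are bounded and exist for all $t\ge0$.

The first estimate follows from $\|[P,\Delta]\|\le2\rho\|\Delta\|$, and the second from integrating (9). Finally, $\|[P,F]\|^2$ is integrable and has bounded derivative, so it tends to zero for every $\eta\ge0$. ∎

## B Section 3

Throughout, $X=I$, $\eta>0$ and $\alpha_p=1$. We write $P=W_p$, $A=W_a$ and $M=W^\top W$.

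A set is *invariant* if each of its points lies on a solution that stays in the set for all $t\in\mathbb R$. A compact invariant set $\Omega$ is *internally chain transitive* if, for all $\varepsilon,T>0$, any two of its points can be joined by finitely many solution segments in $\Omega$ of duration at least $T$, with jumps smaller than $\varepsilon$. We use three known results about smooth vector fields on Euclidean space.

**Fact 1** (Benaïm, 1999, Theorem 5.7 and Proposition 6.4). The limit set of a bounded forward trajectory is internally chain transitive. Let $\Omega$ be internally chain transitive and let $\Lambda\subseteq\Omega$ be compact and invariant. Let $V:\Omega\to\mathbb R$ be continuous, constant along solutions in $\Lambda$, and strictly decreasing along solutions in $\Omega\setminus\Lambda$. If $V(\Lambda)$ has empty interior, then $\Omega=\Lambda$ and $V$ is constant.

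**Fact 2** (Prüss et al., 2009, Theorems 2.1 and 6.1, in finite dimensions). Let $\mathcal M$ be a compact smooth manifold of fixed points. Suppose that at each of its points exactly $\dim\mathcal M$ eigenvalues of the Jacobian, counted with algebraic multiplicity, lie on the imaginary axis. Then every solution whose distance to $\mathcal M$ tends to zero converges exponentially to a point of $\mathcal M$. If the other eigenvalues all have negative real part, so does every solution starting sufficiently near $\mathcal M$.

The eigenvalue count implies the hypotheses in the form used by those authors. The kernel contains the tangent space, so it equals the tangent space and zero is semisimple. The implicit function theorem then excludes other fixed points near $\mathcal M$.

**Fact 3** (Lee et al., 2019, Theorem 2). Let $g$ be a smooth self-map of Euclidean space with everywhere invertible derivative. The points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set.

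### B.1 Section 3.1

**Proof of Lemma 1.** From $WW^\top=P^\top P$ we get $OO^\top=I$, $P^\top O=W$ and $OW^\top=P$. Thus $\dot P=(R-\eta O)W^\top$ and $\dot W=P^\top(R-\eta O)$. It follows that
$$\tfrac d{dt}\tfrac12\operatorname{tr}(WSW^\top)=\langle Y,PWS\rangle,\qquad \tfrac d{dt}\operatorname{tr}P=\langle Y,W\rangle,$$
$$\tfrac d{dt}\log|\det P|=\operatorname{tr}(P^{-1}YW^\top)=\langle Y,O\rangle.$$
Since $PWS+\eta O=A-Y$, we obtain $\dot U=\langle Y,A-Y-W\rangle$. This proves (7).

Differentiating $P^\top O=W$ gives $WY^\top O+P^\top\dot O=P^\top Y$, so $\dot O=Y-OY^\top O$. Also $\frac d{dt}(PW)=YM+PP^\top Y$ and $\dot A=\beta D$. Differentiating $Y=A-PWS-\eta O$ now gives (8). ∎

**Lemma 2 (Boundedness).** *Every solution exists and is bounded for $t\ge0$.*

*Proof.* Let $Z=PW$ and $c=\|C(0)\|_2$. Since $S\succeq I$,
$$\tfrac d{dt}\|W\|^2=2\langle Z,A\rangle-2\langle Z,ZS\rangle-2\eta\|W\|^2\le\|A\|^2-\|Z\|^2.$$
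By (2),
$$\|Z\|^2=\langle P^\top P,WW^\top\rangle\ge\|W\|^4/n_2-c\|W\|^2.$$
For SimSiam these inequalities bound $W$. For BYOL we also have $\frac d{dt}\|A\|^2\le\beta(\|W\|^2-\|A\|^2)$, so
$$\frac d{dt}\left(\|W\|^2+\frac2\beta\|A\|^2\right)\le-\|A\|^2-\frac{\|W\|^4}{n_2}+(c+2)\|W\|^2.$$
The right side is negative when the quantity in parentheses is large. Thus $W$ and $A$ are bounded, and (2) bounds $P$. ∎

**Lemma 3 (Structure of compact invariant sets).** *Let $\Omega$ be compact and invariant. The following hold along every solution in $\Omega$.*

*(a) $WW^\top=P^\top P$, and $W$ has constant rank $r$. In a fixed orthonormal basis of $\mathbb R^{n_2}$, $P$ vanishes outside its leading $r\times r$ block, that block is invertible, and $W,A$ vanish outside their first $r$ rows.*

*(b) $\|P\|_2=\|W\|_2\le m$, where $m:=\max_\Omega\|W\|_2<1/\lambda_1$.*

*(c) If $Sv=sv$ and $4\eta s>1$, then $Wv=Av=0$.*

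*Proof.* (a) The matrix $C(t)=e^{-2\eta t}C(0)$ is bounded as $t\to-\infty$, so it is zero. Hence $\ker W^\top=\ker P$. For a fixed vector $u$,
$$\tfrac d{dt}Pu=R(W^\top u)-\eta Pu,\qquad \tfrac d{dt}W^\top u=R^\top(Pu)-\eta W^\top u.$$
This system is linear and homogeneous in $(Pu,W^\top u)$, so the common kernel does not depend on time.

Let $u$ lie in that kernel. In SimSiam $A^\top u=0$ at once. In BYOL $\frac d{dt}A^\top u=-\beta A^\top u$, and boundedness as $t\to-\infty$ gives $A^\top u=0$. Consequently
$$\tfrac d{dt}P^\top u=-(WSW^\top+\eta I)P^\top u.$$
The norm of $P^\top u$ thus decays at rate at least $\eta$, and backward boundedness gives $P^\top u=0$. Choose a basis whose last vectors span the kernel. The leading block of $P$ is invertible because $\operatorname{rank}P=r$.

(b) In BYOL, boundedness gives
$$A(t)=\beta\int_0^\infty e^{-\beta h}W(t-h)\,dh.\tag{10}$$
So $\|A\|_2\le m$, as is also true in SimSiam. Suppose $m>0$. Choose a point of $\Omega$ with $\|W\|_2=m$, and a unit vector $v$ with $Mv=m^2v$. Along the solution through that point, $\|W(t)v\|^2$ is maximal there. Using $W^\top P^\top PW=M^2$, which gives $\|PWv\|=m^2$, we find
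$$0=\tfrac12\tfrac d{dt}\|Wv\|^2=\langle PWv,Av\rangle-v^\top M^2Sv-\eta m^2\le m^3-\lambda_1m^4-\eta m^2.$$
Therefore $\lambda_1m<1$.

(c) Let $\mu=\max_\Omega\|Wv\|$. By (10), or because $A=W$, we have $\|Av\|\le\mu$. At a maximizing point, with $z=PWv$,
$$0=\langle z,Av\rangle-s\|z\|^2-\eta\mu^2\le\left(\frac1{4s}-\eta\right)\mu^2.$$
So $\mu=0$. ∎

By part (a), the leading blocks solve (1) with $n_2=r$, and Lemma 1 applies to them. From now on $O$, $Y$ and $U$ are defined using these blocks. In basis-free terms, $O=(P^+)^\top W$ with $P^+$ the pseudoinverse, and $|\det P|$ means the product of the nonzero singular values.

**Lemma 4 (Fixed points).** *The fixed points are exactly those in (4)–(5). At each of them $Y=D=0$, and $P=WSW^\top+\eta I$ on the leading block. The potential $U$ takes finitely many values on them.*

*Proof.* A fixed point is a compact invariant set, so we may restrict to the leading blocks. The case $r=0$ is the origin. For $r\ge1$ we have $A=W$, and $\dot W=P^\top Y=0$ gives $Y=0$. That is,
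$$W=PWS+\eta O.\tag{11}$$
Put $H=WW^\top=P^\top P$ and $G=WSW^\top+\eta I$. Both are positive definite. Multiplying (11) on the right by $W^\top$ gives $H=PG$.

Write the polar decomposition $P=QH^{1/2}$. Then
$$Q^\top H^{3/2}=H^{1/2}GH^{1/2}\succ0.$$
The polar decomposition of an invertible matrix is unique, so $Q=I$. Hence $P=H^{1/2}=G$ and $W=PO$.

Take orthonormal eigenvectors $Pu_i=p_iu_i$ and put $v_i=O^\top u_i$. The $v_i$ are orthonormal, and (11) gives $p_iv_i=p_i^2Sv_i+\eta v_i$. This is (4)–(5). Conversely, (4)–(5) give $R=\eta\sum_iu_iv_i^\top$, so the right side of (1) vanishes.

At such a point $U=\sum_i(\frac12s_ip_i^2-p_i+\eta\log p_i)$, and there are finitely many possible pairs $(s_i,p_i)$. ∎

**Lemma 5 (Strict decrease of the energy).** *Suppose Assumption 2 holds, and let $\Omega$ be compact and invariant. Define*
$$L=\begin{cases}U,&\beta=\infty,\\ U+\|D\|^2/(2\beta),&1/\lambda_1\le\beta<\infty,\\ U+\|Y\|^2/(2\beta),&\beta<1/\lambda_1.\end{cases}$$
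*There is $c>0$ such that $\dot L\le-c\|Y\|^2$ along solutions in $\Omega$. Moreover, $L$ is strictly decreasing along every nonconstant solution in $\Omega$.*

*Proof.* Solutions of rank zero are constant, so assume $r\ge1$. The first case is (7).

In the second case, $\dot D=P^\top Y-\beta D$. Lemma 3(b) gives $\|P\|_2\le m<\beta$, so
$$\dot L=-\|Y\|^2-\|D\|^2-\langle Y,D\rangle+\beta^{-1}\langle D,P^\top Y\rangle\le-\tfrac12\left(1-\tfrac m\beta\right)(\|Y\|^2+\|D\|^2).$$

In the third case, (7) and (8) give
$$\dot L=-\|Y\|^2-\frac1\beta\Big(\langle Y,YMS\rangle+\|P^\top YS^{1/2}\|^2+\eta\langle Y,Y-OY^\top O\rangle\Big).\tag{12}$$
The last inner product is nonnegative because $\|O\|_2=1$. It remains to bound $\langle Y,YMS\rangle$, which is the sum of $y^\top MSy$ over the rows $y^\top$ of $Y$.

By Lemma 3(c), each row lies in the span of the eigenvectors of $S$ with eigenvalues in $[\lambda_1,\bar\lambda]$. On that span $(S-\lambda_1I)(\bar\lambda I-S)\succeq0$. So a unit vector $y$ in it satisfies
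$$\|Sy\|-y^\top Sy\le\|Sy\|-\frac{\|Sy\|^2+\lambda_1\bar\lambda}{\lambda_1+\bar\lambda}\le\frac{(\bar\lambda-\lambda_1)^2}{4(\bar\lambda+\lambda_1)},$$
where the last step maximizes a quadratic in $\|Sy\|$. Since $0\preceq M\preceq m^2I$, we have $\|M-\frac{m^2}2I\|_2\le\frac{m^2}2$. Therefore
$$y^\top MSy\ge\frac{m^2}2\left(y^\top Sy-\|Sy\|\right)\ge-m^2\lambda_1\frac{(\kappa-1)^2}{8(\kappa+1)}\ge-\beta(m\lambda_1)^2.$$
The last inequality is Assumption 2, as $\beta\lambda_1<1$. Now (12) gives $\dot L\le-(1-m^2\lambda_1^2)\|Y\|^2$, and $m\lambda_1<1$.

Finally, suppose $L$ is constant on a time interval. Then $Y=0$ there, so $P$ and $W$ are constant by (7). Hence $A=PWS+\eta O$ is constant too, and the solution is a fixed point. ∎

**Lemma 6 (No other recurrent behavior).** *Under Assumption 2, every internally chain transitive set $\Omega$ is contained in $\mathcal E$.*

*Proof.* Let $r$ be the largest rank of $W$ on $\Omega$. If $r=0$, then $\Omega=\{0\}$. Otherwise let $\Omega_r$ be the relatively open subset where the rank is $r$. By Lemma 3(a), both $\Omega_r$ and $\Omega\setminus\Omega_r$ are invariant.

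The pseudoinverse is continuous on matrices of fixed rank, and $\|O\|_2=1$. So $O$ and $Y$ are continuous and bounded on $\Omega_r$. Thus on $\Omega_r$,
$$e^{L/\eta}=b\cdot\prod_{i=1}^r\sigma_i(P),$$
where $b$ is positive, continuous and bounded, and $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$ are the singular values. The product is continuous on $\Omega$ and vanishes outside $\Omega_r$. Hence setting $V=e^{L/\eta}$ on $\Omega_r$ and $V=0$ elsewhere defines a continuous function on $\Omega$.

Let $\Lambda=(\Omega\setminus\Omega_r)\cup(\Omega\cap\mathcal E)$. This set is compact and invariant, and $V$ is constant along its solutions. By Lemma 5, $V$ strictly decreases along all other solutions in $\Omega$. By Lemma 4, $V(\Lambda)$ is finite.

Fact 1 shows that $\Omega=\Lambda$ and that $V$ is constant. The constant is positive because $\Omega_r$ is nonempty. Therefore $\Omega=\Omega_r\subseteq\mathcal E$. ∎

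For exponential convergence we need the Jacobian. The dynamics is equivariant under the compact group of maps
$$(P,W,A)\mapsto(QPQ^\top,QWQ',QAQ'),$$
where $Q,Q'$ are orthogonal and $Q'S=SQ'$. By Lemma 4, $\mathcal E$ is a finite disjoint union of group orbits, each a compact smooth manifold. An orbit is specified by the numbers of $p_+$ and $p_-$ modes in each eigenspace of $S$.

**Lemma 7 (Spectrum at a fixed point).** *Let $\beta\in(0,\infty]$ be arbitrary, and suppose $1/(4\eta)$ is not an eigenvalue of $S$. At each fixed point the Jacobian $J$ has real spectrum, and the algebraic multiplicity of zero equals the dimension of the group orbit. There is no positive eigenvalue if and only if $p_i=p_+(s_i)$ for all $i$ and $s_1,\dots,s_r$ are the $r$ smallest eigenvalues of $S$, counted with multiplicity.*

*Proof.* At the origin the eigenvalues are $-\eta$ and, in BYOL, $-\beta$. Now let $r\ge1$. Choose bases in which $S=\operatorname{diag}(s_1,\dots,s_{n_1})$ and the leading blocks are
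$$P=\operatorname{diag}(p_1,\dots,p_r),\qquad O=[I_r\ \ 0],\qquad W=A=PO,\qquad R=\eta O.$$

*Step 1: the remaining blocks.* The states supported on the leading blocks form a linear subspace $\mathcal A$ preserved by the flow, and hence by $J$. Let $w,a$ be the last $n_2-r$ rows of the perturbations of $W,A$. Let $P_{12},P_{21},P_{22}$ be the other blocks of the perturbation of $P$. Using $WSW^\top+\eta I=P$, the linearization on the quotient by $\mathcal A$ is
$$\dot w=\eta(P_{12}^\top O-w),\qquad \dot P_{12}=\eta(Ow^\top-P_{12}),\qquad \dot P_{22}=-\eta P_{22},$$
$$\dot a=\beta(w-a),\qquad \dot P_{21}=aW^\top-P_{21}P.$$
In SimSiam, $a=w$ replaces the equation for $a$. This system is block triangular. Each entry of $P_{12}$ pairs with one entry of $w$, giving eigenvalues $0$ and $-2\eta$. All other eigenvalues are among $-\eta,-\beta,-p_i$. So zero has multiplicity $r(n_2-r)$ on the quotient.

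*Step 2: imbalance.* On $\mathcal A$, the differential of $C$ maps onto the symmetric $r\times r$ matrices, because $P$ is invertible. Since $\dot C=-2\eta C$, the kernel $T$ of this differential is preserved by $J$, and $J$ acts as $-2\eta$ on $\mathcal A/T$. We have $\dim T=\binom r2+2rn_1$ in BYOL and $\dim T=\binom r2+rn_1$ in SimSiam.

*Step 3: balanced perturbations.* Consider BYOL first. On the manifold $\{C=0\}\subset\mathcal A$, near the fixed point, the vector field is $(YW^\top,P^\top Y,\beta D)$. Since $Y$ and $D$ vanish at the fixed point, $J|_T=\iota\pi$, where $\pi$ is the differential of $(Y,D)$ and
$$\iota(y,d)=(yW^\top,Py,\beta d)\in T.$$
The maps $\iota\pi$ and $\pi\iota$ have the same nonzero eigenvalues, with multiplicity. By the dimension count in Step 2, $\iota\pi$ has $\binom r2$ more zero eigenvalues.

The differentiation that gave (8) is valid in any direction $\iota(y,d)$. It yields
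$$\pi\iota(y,d)=(\beta d-\mathcal Ny,\ Py-\beta d),\qquad \mathcal Ny=(yM+P^2y)S+\eta(y-Oy^\top O).$$
The operator $\mathcal N$ is self-adjoint, since $M$ and $S$ are diagonal. Put $\mathcal Hy=\mathcal Ny-Py$. After the substitution $d=\beta^{-1/2}P^{1/2}e$, the operator $\pi\iota$ becomes self-adjoint, with quadratic form
$$-\langle y,\mathcal Hy\rangle-\|P^{1/2}y-\beta^{1/2}e\|^2.$$
In SimSiam the same factorization, without $d$, gives $\pi\iota=-\mathcal H$.

In both cases $J$ has real spectrum. By Sylvester's law of inertia, it has a positive eigenvalue exactly when $\mathcal H$ has a negative one, and zero has multiplicity
$$r(n_2-r)+\tbinom r2+\dim\ker\mathcal H.\tag{13}$$

*Step 4: the operator $\mathcal H$.* By (5), $s_i=1/p_i-\eta/p_i^2$. Also $p_\pm(s)=2\eta/(1\mp\sqrt{1-4\eta s})$, so $p_-(s_i)<2\eta<p_+(s_i)$. The operator $\mathcal H$ splits into three kinds of blocks.

- On $y_{ii}$, it multiplies by $2s_ip_i^2-p_i=p_i-2\eta\ne0$.
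- On $y_{ij}$ with $i\le r<j$, it multiplies by $s_jp_i^2+\eta-p_i=(s_j-s_i)p_i^2$.
- On $(y_{ij},y_{ji})$ with $i<j\le r$, it acts by $\begin{pmatrix}h_{ij}&-\eta\\-\eta&h_{ji}\end{pmatrix}$, where $h_{ij}=s_jp_i^2+p_j-p_i$.

The last block has trace $s_jp_i^2+s_ip_j^2>0$. With $k=p_i^2-p_ip_j+p_j^2>0$, we have $h_{ij}=k/p_j-\eta p_i^2/p_j^2$. Using $p_i^3+p_j^3=k(p_i+p_j)$, its determinant is
$$h_{ij}h_{ji}-\eta^2=\frac{k^2}{p_ip_j}\left(1-\frac\eta{p_i}-\frac\eta{p_j}\right).\tag{14}$$
On the other hand,
$$s_i-s_j=\left(\frac1{p_i}-\frac1{p_j}\right)\left(1-\frac\eta{p_i}-\frac\eta{p_j}\right).$$
Since $p_i\ne2\eta$, the determinant vanishes exactly when $s_i=s_j$ and $p_i\ne p_j$. The block then has a one-dimensional kernel. Altogether,
$$\dim\ker\mathcal H=\#\{1\le i<j\le n_1:\ s_i=s_j,\ M_{ii}\ne M_{jj}\}.$$

This number is the dimension of the orbit of the diagonal matrix $M$ under orthogonal conjugations that fix $S$. The group orbit of the fixed point fibers over that orbit of $M$. The fiber is the set of orthonormal $r$-frames $(u_i)$ in $\mathbb R^{n_2}$, which has dimension $r(n_2-r)+\binom r2$. Thus (13) is the dimension of the group orbit.

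Finally, $\mathcal H\succeq0$ requires $p_i>2\eta$ for all $i\le r$, and $s_j\ge s_i$ whenever $i\le r<j$. These are the conditions in the lemma. They are also sufficient, because they make (14) positive. ∎

**Proof of Theorem 2.** Lemma 4 identifies $\mathcal E$. By Lemma 2 every solution is bounded, and by Fact 1 and Lemma 6 its limit set lies in $\mathcal E$. The quantities in (6) are continuous and vanish on $\mathcal E$, so they tend to zero.

The limit set is connected, so it lies in a single group orbit. If $1/(4\eta)$ is not an eigenvalue of $S$, Lemma 7 and Fact 2 give exponential convergence to one point. The first four quantities in (6) are polynomial in the weights. The last is locally Hölder continuous, since $\|B^{1/2}-B'^{1/2}\|_2\le\|B-B'\|_2^{1/2}$ for $B,B'\succeq0$. So all five decay exponentially. ∎

### B.2 Section 3.2

**Proof of Theorem 3.** Every solution converges, by Theorem 2. If the limit is not of the stated form, Lemma 7 shows that $J$ has a positive eigenvalue there. By Lemma 2 the time-one map of the flow is defined on the whole state space. It is smooth, and its derivative is everywhere invertible and equals $e^J$ at a fixed point. Fact 3 shows that the initializations with such limits form a null set.

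For each admissible $r$, a fixed point of the stated form exists. On its group orbit all nonzero eigenvalues are negative, by Lemma 7. By Fact 2, this orbit attracts a neighborhood of itself. ∎

### B.3 Section 3.3

**Proof of Corollary 1.** Let $f$ be the vector field in (1), and put $\xi_k=\hat f_k(\theta_k)-f(\theta_k)$. Since $f$ is affine in $(X,S)$, the $\xi_k$ are martingale differences. They are uniformly bounded as long as $\|\theta_k\|\le N$. The martingale $\sum\gamma_k\xi_k$, stopped when $\|\theta_k\|$ first exceeds $N$, is therefore bounded in $L^2$. Taking all integers $N$ shows that the series converges almost surely on the event that the iterates are bounded.

For a bounded recursion $\theta_{k+1}=\theta_k+\gamma_k(f(\theta_k)+\xi_k)$ with $f$ smooth, $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\sum\gamma_k\xi_k$ convergent, the limit set is internally chain transitive (Benaïm, 1999, Proposition 4.1 and Theorem 5.7). Lemma 6 places it in $\mathcal E$, where the quantities in (6) vanish. ∎

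## C Section 4

**Proof of Theorem 4.** Again normalize $\alpha_p=1$, and write $n=n_1=n_2$. For any $X$, the dynamics is equivariant under $(P,W,A)\mapsto(QPQ^\top,QW,QA)$ with $Q$ orthogonal.

(a) At a fixed point, $A=W$, and (2) gives $WW^\top=P^\top P$. If $W$ is invertible, then so is $P$, and $O=P^{-\top}W$ is orthogonal. The equation $\dot W=0$ gives $R=\eta O$. Applying the symmetry with $Q=O^\top$, we may assume $O=I$. Then $P=W^\top$ and
$$WX-W^\top W(X+X')=\eta I.\tag{15}$$

Suppose $P$ is symmetric. Then (15) reads $X=WS+\eta W^{-1}$ with $W$ symmetric. So $WS$ is symmetric, and $W$ commutes with $S$. It follows that $X$ commutes with $S$, and hence with $X'$. This is a contradiction.

Next, $\dot P=0$ gives $F=P(F_1+\eta I)$. If the invertible matrix $P$ commuted with either $F$ or $F_1$, this relation would make all three commute. Then $P=F(F_1+\eta I)^{-1}$ would be symmetric, which we have excluded.

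(b) Every solution $W$ of (15) gives a fixed point $(P,W,A)=(W^\top,W,W)$. Work in a basis where $I+X'=\operatorname{diag}(\lambda_i)$. At $X=I$, one solution is $W_0=\operatorname{diag}(p_i)$, with $p_i=p_+(\lambda_i)>1/(2\lambda_i)$.

At this point, the derivative of the left side of (15) with respect to $W$ is
$$\delta\mapsto\delta-(\delta^\top W_0+W_0\delta)S.$$
It multiplies $\delta_{ii}$ by $1-2\lambda_ip_i<0$. On each pair $(\delta_{ij},\delta_{ji})$ it has determinant
$$1-\lambda_jp_i-\lambda_ip_j<1-\frac12\left(\frac{\lambda_j}{\lambda_i}+\frac{\lambda_i}{\lambda_j}\right)\le0.$$
So the derivative is invertible. For $X$ near $I$, the implicit function theorem gives an invertible solution $W(X)$ depending continuously on $X$.

The orthogonal group acts freely on the corresponding fixed point. Its orbit is thus a compact manifold of fixed points of dimension $\binom n2$. At $X=I$, Lemma 7 and (13) show that the Jacobian has exactly $\binom n2$ zero eigenvalues and that all the others are negative. By continuity, those others keep negative real parts for $X$ near $I$. The remaining $\binom n2$ eigenvalues stay zero, since the tangent space of the orbit lies in the kernel. By equivariance the spectrum is the same at every point of the orbit. Fact 2 shows that the orbit attracts a neighborhood of itself, and $W$ is invertible at each of its points. ∎
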